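# EXPONENTIAL QUERY LOWER BOUNDS FOR INTERRUPTIBLE PERFECT SAMPLING UNDER RAPID MIXING

Claude

*Autonomous unpublished manuscript*

AMS Subject classification: Primary. 60J10, 68Q17; Secondary. 65C05, 65C40, 68Q87.

Markov chain Monte Carlo, Fill's algorithm, interruptible perfect sampling, stochastic monotonicity, logarithmic Sobolev inequality, query complexity.

**Abstract**

Fill's algorithm is a perfect sampler whose runs can be aborted without biasing the output. It is fast for rapidly mixing reversible kernels that are stochastically monotone. We show that rapid mixing alone is not enough for any algorithm with this property, when the target is accessed by evaluating its unnormalized density. On $\{-1,1\}^n$, consider the targets that have a $\beta$-Lipschitz log-density, $\beta\le1/20$, and satisfy a log-Sobolev inequality with constant 40. Their Gibbs samplers mix in $O(n\log n)$ steps, and they can be sampled perfectly with $O(n^2)$ expected queries. We prove that the best interruptible sampler for this class uses $e^{\Theta(\beta^2n)}$ queries, up to a factor of order $n$. For a class of smooth log-Sobolev densities on $\mathbb R^d$, the cost changes from polynomial to exponential as soon as the Hessian of the potential may have an eigenvalue at any fixed negative level. We also construct an oracle relative to which a self-reducible problem can be approximately counted in randomized polynomial time, but has no exactly uniform generator running in worst-case polynomial time.

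## 1 Introduction

### 1.1 The scope of Fill's algorithm

A perfect sampling algorithm returns an exact draw from the stationary distribution $\pi$ of a Markov kernel $K$ after a random time. If this time is correlated with the output, as it can be in coupling from the past [21], a user who abandons long runs receives a biased sample. Fill [8] gave an algorithm whose output is independent of its running time. Such an algorithm is called *interruptible*. For a stochastically monotone kernel with extreme states $\hat0$ and $\hat1$, a trial of length $t$ succeeds with probability $K^t(\hat1,\hat0)/\pi(\hat0)$.

Fill, Machida, Murdoch, and Rosenthal [9] extended the method to general chains for which coalescence of all trajectories can be detected. Machida [16] justified its two-trajectory form for monotone kernels with a density $k$, under regularity conditions. He then weakened monotonicity to a quasi-monotone case, where a coupling preserves a set of pairs $(x,y)$ satisfying $k(x,\hat0)\ge k(y,\hat0)$.

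Each of these versions needs some structure besides rapid mixing. If interruptibility is given up, no such structure is needed on finite spaces: Göbel, Liu, Manurangsi, and Pappik [11] turn any polynomial mixing bound into a perfect sampler with polynomial expected running time. In this paper we show that, in the query model, the corresponding statement for interruptible samplers fails by an exponential margin.

Let $\gamma$ be the uniform distribution on a cube $\mathcal X=\{-1,1\}^n$, or the standard Gaussian distribution on $\mathcal X=\mathbb R^d$. A *target* is a bounded function $W$ on $\mathcal X$, and it determines

$$\pi(dx)=Z^{-1}e^{W(x)}\gamma(dx),\qquad Z=\int e^W d\gamma .$$

We call $W\equiv0$ the *flat* target. A *query* at $x$ returns $W(x)$. On $\mathbb R^d$ targets are smooth, and a query also returns all derivatives at $x$. Other computation is free.

**Definition 1.1.** A *$T$-query sampler* is a randomized algorithm which makes at most $T$ adaptive queries and then returns a point of $\mathcal X$ or fails. A run that never halts counts as a failure. The *bias* on a target is the total variation distance between $\pi$ and the law of the output given success (zero if the sampler never succeeds). The sampler is *exact* on a class $\mathcal C$ if its bias is zero on every target in $\mathcal C$. We write $T^*(\mathcal C)$ for the least $T$ such that some $T$-query sampler is exact on $\mathcal C$ and succeeds with probability at least $1/2$ on each member.

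Aborting an interruptible perfect sampler at time $T$ gives an exact $T$-query sampler, provided that each query takes at least one unit of time. Conversely, an exact $T$-query sampler, padded to exactly $T$ queries and repeated until success, is interruptible. So $T^*$ measures the cost of interruptible sampling.

We express rapid mixing by a log-Sobolev inequality. Put $\Gamma(f)=|\nabla f|^2$ on $\mathbb R^d$. On the cube put $\Gamma(f)=\sum_i(D_if)^2$, where $D_if$ is half the difference of $f$ along the $i$th coordinate. The inequality is

$$\operatorname{Ent}_\pi(f^2)\le40\int\Gamma(f)\,d\pi\quad\text{for all bounded Lipschitz }f.\tag{1.1}$$

For $\pi=\gamma$ it holds with 2 in place of 40 [12].

Let $\mathcal G_n(\beta)$, $\beta\le1$, be the class of targets on $\{-1,1\}^n$ which satisfy (1.1) and are $\beta$-Lipschitz for the Hamming distance $d_H$. Let $K$ be the random-scan Gibbs sampler of such a target. It is reversible with nonnegative spectrum, and its Dirichlet form is at least $\frac3{4n}\int\Gamma(f)d\pi$. Hence Corollary 3.8 of [7] gives an absolute constant $C$ such that, for $0<\delta\le1/2$,

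$$\max_{x,y}\left|\frac{K^t(x,y)}{\pi(y)}-1\right|\le\delta\quad\text{whenever }t\ge Cn\log(n/\delta).\tag{1.2}$$

This has two consequences. First, on the targets in $\mathcal G_n(\beta)$ with supermodular $W$, the kernel is monotone and Fill's algorithm gives $T^*=O(n\log n)$. Second, all of $\mathcal G_n(\beta)$ can be sampled perfectly with $O(n^2)$ expected queries by the method of [11]. One takes $\delta=2^{-n}$ and returns the state at time $t$ with probability $1-2^{-n}$. Otherwise one reads all of $W$ and samples from the residual distribution. Our main result is the following.

**Theorem 1.2.** *Let $n\ge300$ and $0<\beta\le1/20$.*

*(a) A $T$-query sampler which is exact on $\mathcal G_n(\beta)$ succeeds on the flat target with probability at most $(T+3)e^{-\beta^2n/72}$.*

*(b) There is an $(n+2)$-query sampler which is exact on all $\beta$-Lipschitz targets, whether or not they satisfy (1.1), and succeeds on each with probability at least $\frac12e^{-4\beta^2n}$.*

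*Consequently,*

$$\tfrac12e^{\beta^2n/72}-3\le T^*(\mathcal G_n(\beta))\le3(n+2)e^{4\beta^2n}.$$

So the cost is polynomial exactly when $\beta=O(\sqrt{\log n/n})$, and the promise of rapid mixing does not change the order of the exponent. The lower bound holds although every update probability is within $\beta/4$ of $1/2$. It covers algorithms that simulate $K$ or its time reversal, since a step costs two queries. It also survives the additional promise that any two coupled trajectories meet in $O(n\log n)$ steps (Remark 3.1).

The next theorem quantifies the bias suffered by a user with a deadline.

**Theorem 1.3.** *Let $k=\lfloor\sqrt n\rfloor\ge300$, $0<\beta\le1/20$, and $T+3\le\frac14e^{\beta^2k/72}$. A $T$-query sampler which succeeds on the flat target with probability at least $1/2$ has bias at least $\frac14e^{-(T+1)n/50}$ on some target in $\mathcal G_n(\beta)$.*

By (1.2), simply running the chain reaches this bias in $O(n^2(T+1))$ steps. For deadlines in the stated range, no algorithm therefore improves on ordinary Markov chain Monte Carlo for this class by more than a polynomial factor.

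For absolutely continuous targets, write $V(x)=|x|^2/2-W(x)$, so that $\pi$ has Lebesgue density proportional to $e^{-V}$. For $\lambda\le1$, let $\mathcal C_d(\lambda)$ be the class of targets on $\mathbb R^d$ such that (1.1) holds, $|W|\le d$, $\min V=V(0)=0$, and all eigenvalues of $\nabla^2V$ lie in $[\lambda,2]$. For every fixed $\lambda$, sampling from this class to accuracy $\delta$ takes a number of queries polynomial in $d$ and $\log(1/\delta)$ [4]. Interruptible sampling has a threshold at convexity.

**Theorem 1.4.** *(a) If $\lambda<0$, there is $c=c(\lambda)>0$ such that, for all large $d$, a $T$-query sampler which is exact on $\mathcal C_d(\lambda)$ succeeds on the flat target with probability at most $(T+3)e^{-cd}$. For fixed $\lambda<0$ we have $T^*(\mathcal C_d(\lambda))=e^{\Theta(d)}$.*

*(b) We have $T^*(\mathcal C_d(0))=O(d^3\log^2d)$, and $T^*(\mathcal C_d(\lambda))=O(\lambda^{-2}d\log^2d)$ for $0<\lambda\le1$. Only values and gradients are used.*

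Finally, Jerrum, Valiant, and Vazirani [14] define a *uniform generator* for a relation as an algorithm which succeeds with probability at least $1/2$ when solutions exist, and whose successful output is exactly uniform over them. Its running time is measured in the worst case. Section 1.2 of [11] asks whether a fully polynomial almost uniform sampler can always be made exact under this stronger requirement on time. No relativizing construction can do so.

**Theorem 1.5.** *There is an oracle relative to which some self-reducible, polynomial-time decidable relation has a fully polynomial randomized approximate counter and a fully polynomial almost uniform sampler, but no polynomial-time uniform generator.*

Removing the oracle would prove $\mathrm P\ne\mathrm{NP}$, by [14]. All our lower bounds concern one algorithm serving a whole class through queries. They do not apply to a particular model given by a formula.

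The closest earlier impossibility result known to us is that of Crank and Fill [6], who rule out interruptible sampling from one passively observed trajectory of an unknown chain. Here the sampler is active, knows the mixing time, and can evaluate the density anywhere. Exponential lower bounds obtained by hiding a mode, as in [10], use targets that mix slowly. We also hide a mode, but in a target *outside* the class, and we prove that the sampler must nevertheless be exact on it. This step uses the polynomial method of query complexity [20, 22]. It is related in spirit to the theorem of Nacu and Peres [18] that a fast Bernoulli factory computes an analytic function.

Section 1.2 shows the mechanism on an example. Section 2 develops it in general and gives a criterion for (1.1). Theorems 1.2, 1.3 and 1.5 are proved in Section 3, and Theorem 1.4 in Section 4.

### 1.2 A simple example

Let $I=\{-1,1\}^k$ and $M=2^k$, and write points of $\mathcal X=I^{2k+1}$ as $(x_0,\ldots,x_{2k})$. For $u\in I$ and $A\subseteq I$, let $c_A(x)$ be the number of $j\ge1$ with $x_j\in A$, and set

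$$e^{W_{u,A}(x)}=\begin{cases}2^{c_A(x)}&\text{if }x_0=u;\\1&\text{otherwise.}\end{cases}\tag{1.3}$$

The slice $\{x_0=u\}$ weighs $(1+|A|/M)^{2k}$ times as much as any other slice. Suppose we are promised that $|A|\le M/(2k)$. Then this factor is at most $e$, and $\pi$ is within $O(1/M)$ of uniform. If instead $A=I$, which violates the promise, the factor is $M^2$ and the slice carries nearly all the mass.

Fix $u$ and a $T$-query sampler. A query reveals at most $2k$ of the indicators $1_A(a)$. Hence exactness is expressed by polynomial identities of degree at most $2k(T+1)$ in these indicators. If this degree is at most $M/(2k)$, an identity that holds under the promise holds for every $A$. A sampler that is exact under the promise is then exact for $A=I$ as well.

For $A=I$, however, the sampler is unlikely to find $u$, and until it does, it sees only the flat target. So it must almost always fail on the flat target. Corollary 2.3 below gives the precise statement: if $4k^2(T+1)\le M$, then

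$$\text{its success probability on the flat target is at most }(T+3)/M.\tag{1.4}$$

## 2 Local families and their properties

### 2.1 Extension of exactness

**Definition 2.1.** Let $I$ be a finite set. A family of targets $\{W_A:A\subseteq I\}$ is *$m$-local* if $W_A\le W_I$ for all $A$, and for each $x$ there is a set $I_x\subseteq I$ with $|I_x|\le m$ such that the answer to a query at $x$ depends only on $A\cap I_x$.

Given a sampler, let $\mu_A(E)$ be the probability that it returns a point of $E$ on the target $W_A$, and let $s_A=\mu_A(\mathcal X)$. We write $\pi_A$ and $Z_A$ for the distribution and normalizing constant of $W_A$.

**Theorem 2.2.** *Let $\{W_A\}$ be $m$-local and put $r=(T+1)m$. Suppose that a $T$-query sampler has bias at most $\delta$ on $W_A$ whenever $|A|\le r$. Then for every measurable $E$,*

$$|\mu_I(E)-s_I\pi_I(E)|\le(2|I|+1)^r\delta.$$

*In particular, if the sampler is exact on these targets, it is exact on $W_I$.*

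*Proof.* Every function $g$ of $A\subseteq I$ is a multilinear polynomial in the indicators $1_A(a)$:

$$g(A)=\sum_{B\subseteq A}\hat g(B),\qquad\hat g(B)=\sum_{A\subseteq B}(-1)^{|B\setminus A|}g(A).$$

It has degree at most $r$ if $\hat g(B)=0$ for $|B|>r$. In that case

$$|g(I)|\le\sum_{j\le r}\binom{|I|}j2^j\max_{|A|\le r}|g(A)|\le(2|I|+1)^r\max_{|A|\le r}|g(A)|.\tag{2.1}$$

Once its random seed is fixed, the sampler is a decision tree reading at most $Tm$ indicators. The indicator of each leaf has degree at most $Tm$. Summing over leaves and averaging over the seed shows that $\mu_A(E)$ and $s_A$ have degree at most $Tm$. For each $x$, the function $A\mapsto e^{W_A(x)}$ has degree at most $m$, and so do its integrals in $x$. Therefore

$$g(A):=\mu_A(E)Z_A-s_A\int_Ee^{W_A}d\gamma=Z_A\big(\mu_A(E)-s_A\pi_A(E)\big)$$

has degree at most $r$. For $|A|\le r$ we have $|g(A)|\le Z_A\delta\le Z_I\delta$. Apply (2.1) and divide by $Z_I$. □

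### 2.2 Hidden sets

Let $u$ be uniform on a finite set. Suppose that for each $u$ we have an $m$-local family $\{W_{u,A}:A\subseteq I\}$ and a measurable set $H_u$. We will use the following conditions, for a number $p>0$.

(H1) At points outside $H_u$, the target $W_{u,I}$ answers queries as the flat target does.

(H2) $P(x\in H_u)\le p$ for every $x\in\mathcal X$.

(H3) $Z_{u,I}\ge1/(2p)$ for every $u$.

**Corollary 2.3.** *Assume (H1)–(H3), and put $r=(T+1)m$. Suppose that a $T$-query sampler has bias at most $\delta$ on every $W_{u,A}$ with $|A|\le r$. Then its success probability $s$ on the flat target satisfies*

$$s\le(T+3)p+(2|I|+1)^r\delta.$$

*Proof.* Run the sampler on the flat target and draw $u$ independently. By (H2), with probability at least $s-(T+1)p$ the run succeeds, and its queries and its output all lie outside $H_u$. By (H1), the same seed then produces the same run on $W_{u,I}$. Hence the average over $u$ of $\mu_{u,I}(H_u^c)$ is at least $s-(T+1)p$.

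On the other hand, (H1) and (H3) give $\pi_{u,I}(H_u^c)\le1/Z_{u,I}\le2p$. By Theorem 2.2, $\mu_{u,I}(H_u^c)\le2p+(2|I|+1)^r\delta$. □

Taking $m=2k$, $H_u=\{x_0=u\}$, $p=1/M$ and $\delta=0$ proves (1.4).

### 2.3 Perturbations on small sets

To apply Corollary 2.3 we must show that $W_{u,A}$ mixes rapidly for *every* small $A$, however its elements are arranged. The following lemma does this. It is a quantitative version of the perturbation argument of Aida and Shigekawa [1].

**Lemma 2.4.** *On either space, let $W\ge0$ be bounded and Lipschitz. If*

$$\int e^{W+4\Gamma(W)}d\gamma\le1.05,\tag{2.2}$$

*then (1.1) holds.*

*Proof.* Write $\mathcal E(f)=\int\Gamma(f)d\pi$. Assume $\int f^2d\pi=1$ and put $g=f\,(e^W/Z)^{1/2}$, so that $\int g^2d\gamma=1$. We claim that

$$\int\Gamma(g)d\gamma\le2\mathcal E(f)+\int g^2\Gamma(W)d\gamma.\tag{2.3}$$

On $\mathbb R^d$ this follows from the product rule. On the cube, take an edge $\{x,y\}$ in direction $i$ with $W(y)\le W(x)$. Then

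$$g(x)-g(y)=(e^{W(y)}/Z)^{1/2}\big(f(x)-f(y)\big)+g(x)\big(1-e^{-|D_iW|}\big),$$

so $(D_ig)^2\le2Z^{-1}e^{W(y)}(D_if)^2+\frac12g(x)^2(D_iW)^2$. The quantities $e^{W(y)}$ and $\frac12g(x)^2$ are at most the averages of $e^W$ and $g^2$ over the edge. Summing over edges gives (2.3).

We combine (2.3) with the log-Sobolev inequality for $\gamma$ and the entropy inequality $\int g^2F\,d\gamma\le\operatorname{Ent}_\gamma(g^2)+\log\int e^Fd\gamma$, applied to $F=4\Gamma(W)$. This gives

$$\operatorname{Ent}_\gamma(g^2)\le4\mathcal E(f)+\tfrac12\operatorname{Ent}_\gamma(g^2)+\tfrac12\log1.05.$$

Since $W\ge0$, we also have $\operatorname{Ent}_\pi(f^2)\le\operatorname{Ent}_\gamma(g^2)+\log Z$, and $Z\le1.05$. By homogeneity, every $f$ satisfies

$$\operatorname{Ent}_\pi(f^2)\le8\mathcal E(f)+0.1\int f^2d\pi.\tag{2.4}$$

If $\pi(f\ne0)\le1/2$, Jensen's inequality gives $\operatorname{Ent}_\pi(f^2)\ge\log2\int f^2d\pi$. Then (2.4) yields $\int f^2d\pi\le14\mathcal E(f)$. For general $f$, apply this to the positive and negative parts of $f$ minus a median. Their energies sum to at most $\mathcal E(f)$, so $\operatorname{Var}_\pi f\le14\mathcal E(f)$.

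Rothaus's lemma (Lemma 5.1.4 in [2]) states that $\operatorname{Ent}_\pi(f^2)\le\operatorname{Ent}_\pi((f-\int f\,d\pi)^2)+2\operatorname{Var}_\pi f$. Together with (2.4) it gives (1.1), since $8+2.1\cdot14<40$. □

## 3 Interruptible sampling on the cube

### 3.1 Proof of Theorem 1.2(a)

Put $p=e^{-\beta^2n/72}$ and $R=\lfloor n/50\rfloor$. We may assume $T+1\le1/p$, since otherwise there is nothing to prove. For $u\in\{-1,1\}^n$ define $\sigma_u(x)=\frac12\langle u,x\rangle$ and

$$W^u(x)=\beta\min\{R,\ (\sigma_u(x)-\beta n/12)_+\},\qquad H_u=\{\sigma_u>\beta n/12\}.\tag{3.1}$$

The function $W^u$ is $\beta$-Lipschitz and vanishes outside $H_u$. Hoeffding's inequality gives $P(x\in H_u)\le p$.

To bound its normalizing constant, let $\nu$ be the product probability measure proportional to $e^{\beta\sigma_u}\gamma$. Under $\nu$, the variable $\sigma_u+n/2$ is binomial, and $\sigma_u$ has mean $\frac n2\tanh(\beta/2)\le n/80\le R-1$. A binomial median is within 1 of the mean, so $\nu(\sigma_u\le R)\ge1/2$. On $\{\sigma_u\le R\}$ we have $W^u\ge\beta\sigma_u-\beta^2n/12$. Using $\log\cosh(\beta/2)\ge\beta^2/9$, we obtain

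$$\int e^{W^u}d\gamma\ge\tfrac12e^{-\beta^2n/12}\cosh(\beta/2)^n\ge\tfrac12e^{\beta^2n/36}\ge\frac1{2p}.$$

So (H1)–(H3) hold for any local family with $W_{u,I}=W^u$.

Take $I=\{-1,1\}^n$, $W_{u,\emptyset}=0$, and

$$W_{u,A}(x)=\max_{a\in A}\big(W^u(a)-\beta d_H(x,a)\big)_+.$$

These functions are $\beta$-Lipschitz. Because $W^u$ is $\beta$-Lipschitz, $W_{u,A}\le W^u=W_{u,I}$. Because $W^u\le\beta R$, only points $a$ with $d_H(x,a)<R$ contribute to the maximum. Hence the family is $m$-local, where $m$ is the size of a Hamming ball of radius $R$. The entropy bound for binomial sums gives $m\le e^{n/10}$.

Now let $|A|\le(T+1)m$, write $W=W_{u,A}$, and let $S$ be the set of points within distance $R$ of $A$. Both $W$ and $\Gamma(W)$ vanish outside $S$. Moreover,

$$\gamma(S)\le(T+1)m^22^{-n}\le e^{0.21n}2^{-n},\qquad W+4\Gamma(W)\le\beta R+\beta^2n\le n/100.$$

It follows that

$$\int_Se^{W+4\Gamma(W)}d\gamma\le e^{-0.4n}.\tag{3.2}$$

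Thus (2.2) holds, and $W\in\mathcal G_n(\beta)$ by Lemma 2.4. Corollary 2.3 with $\delta=0$ completes the proof. □

**Remark 3.1.** The proof uses exactness only on the targets $W_{u,A}$ with $|A|\le(T+1)m$. For such a target, start two Gibbs samplers at arbitrary states and drive them by the same sites and the same uniform variables. By (1.2) and (3.2), at every time after $Cn\log(2n)$ each copy lies in $S$ with probability at most $2e^{-0.4n}$. Outside $S$ an update is a fair coin. So with probability $1-o(1)$, both copies avoid $S$ during the next $\lceil2n\log n\rceil$ steps, every site is updated, and the copies meet.

The lower bound therefore holds even with the promise of an explicit coupling under which every pair meets in $O(n\log n)$ steps. In particular, a bound on meeting times cannot replace the inequality $k(x,\hat0)\ge k(y,\hat0)$ in the quasi-monotone case of [16].

### 3.2 Proof of Theorem 1.2(b)

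We use a form of Fill's algorithm in which the two trajectories need only end close together. The set of sites where they can disagree is the one used in bounding chains [13].

For $\xi\in[0,1]^n$, let $\phi(z,\xi)$ be the result of a Gibbs sweep from $z$ through the sites $1,\ldots,n$. Site $i$ is set to $+1$ exactly when $\xi_i$ is at most its current conditional probability of being $+1$. All these probabilities lie in the interval $\mathcal J=[\frac12-\frac\beta4,\frac12+\frac\beta4]$.

The set $\{\xi:\phi(z,\xi)=x\}$ is a box, and its volume $L(z,x)$ is the transition probability of the sweep. The sweep in the opposite order has a kernel $\tilde L$ satisfying $\pi(z)L(z,x)=\pi(x)\tilde L(x,z)$. Let $G$ be the set of $\xi$ having at most $2\beta n$ coordinates in $\mathcal J$.

**Algorithm 3.2.** In the first phase, draw $x$ from $\gamma$ and $z$ from $\tilde L(x,\cdot)$. Then draw $\xi$ uniformly from the box $\{\xi:\phi(z,\xi)=x\}$. In the second phase, let $y=y(\xi)$ have $y_i=+1$ exactly when $\xi_i\le1/2$. If $\xi\in G$, return $z$ with probability

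$$\exp\big(W(x)-W(y)-2\beta^2n\big).\tag{3.3}$$

In all other cases, fail.

The conditional probabilities defining the box are those already computed in the reverse sweep, so $n+2$ queries suffice. If $x_i\ne y_i$, then $\xi_i\in\mathcal J$. On $G$ we thus have $|W(x)-W(y)|\le2\beta^2n$, and (3.3) lies in $[e^{-4\beta^2n},1]$.

The pair $(z,\xi)$ has density $2^{-n}\tilde L(x,z)/L(z,x)=2^{-n}e^{W(z)-W(x)}$, where $x=\phi(z,\xi)$. Multiplying by the acceptance probability gives

$$e^{W(z)}\cdot2^{-n}1_G(\xi)\,e^{-W(y(\xi))-2\beta^2n}.$$

The second factor does not involve $z$, so the sampler is exact.

Given $(z,x)$, each $\xi_i$ is uniform on $[0,a]$ or on $(a,1]$ for some $a\in\mathcal J$. It falls in $\mathcal J$ with probability at most $\beta$. Markov's inequality gives $P(\xi\in G)\ge1/2$, which proves (b). Finally, $\lceil2e^{4\beta^2n}\rceil$ independent trials give success probability at least $1/2$. □

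### 3.3 Proof of Theorem 1.3

The factor $(2|I|+1)^r$ in Corollary 2.3 is too large for the family of Section 3.1, so we use a family with smaller $m$. Put $R=\lfloor k/50\rfloor$ and $I=\{-1,1\}^k$. Choose disjoint blocks $x_0,\ldots,x_R$ of $k$ coordinates each, and let $c_A(x)$ count the $j\in\{1,\ldots,R\}$ with $x_j\in A$. With $W^u$ the function (3.1) in dimension $k$, define

$$W_{u,A}(x)=\min\{W^u(x_0),\ \beta c_A(x)\}.$$

This is an $R$-local family of $\beta$-Lipschitz targets, and $W_{u,I}(x)=W^u(x_0)$. By Section 3.1, (H1)–(H3) hold with $p=e^{-\beta^2k/72}$.

Let $|A|\le(T+1)R$, write $W=W_{u,A}$, and let $A^+$ consist of $A$ and its Hamming neighbors. Then $|A^+|\le k^2e^{k/100}$. Each block contributes at most $\beta^2k$ to $4\Gamma(W)$. A block $j\ge1$ contributes only if $x_j\in A^+$, and block 0 only if $c_A(x)\ge1$. Hence

$$W+4\Gamma(W)\le(\beta+2\beta^2k)\,c_{A^+}\le k\,c_{A^+}/100.$$

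By independence of the blocks, the integral in (2.2) is at most $(1+k^2e^{k/50}2^{-k})^R\le1.05$. Thus $W\in\mathcal G_n(\beta)$.

Let $\delta$ be the largest bias on these finitely many targets. Since $2|I|+1\le e^k$ and $kR\le n/50$, Corollary 2.3 gives $\frac12\le\frac14+e^{(T+1)n/50}\delta$. □

### 3.4 Proof of Theorem 1.5

For each level $k$, the oracle stores the table of a function $w=e^{W_{u,A}}$ of the form (1.3), with $|A|\le M/(2k)$. A *witness* is a binary string encoding $(x_0,\ldots,x_{2k},i)$, where $i$ is a $2k$-bit integer with $0\le i<w(x)$. An instance is a prefix of a string of this length, padded with blanks. Its solutions are its completions to a witness. This relation is self-reducible, and it is decidable in polynomial time with the oracle.

If a prefix fixes all of $x$, its solutions can be counted exactly. Otherwise their number is a known multiple of $Ew$, the mean of $w$ over uniform completions of $x$. If the prefix fixes $x_0=u$, put $w_0=2^{c}$, where $c$ counts the completely fixed blocks $x_j$, $j\ge1$, that lie in $A$. In all other cases put $w_0=1$. Then $w_0\le w\le2^{1+c'}w_0$, where $c'$ counts the completely free blocks $x_j$, $j\ge1$, that fall in $A$. Therefore

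$$Ew^2\le4w_0^2(1+3|A|/M)^{2k}\le4e^3(Ew)^2.$$

By Chebyshev's inequality, sample means give a fully polynomial randomized approximate counter. The reduction in [14] from almost uniform generation to approximate counting relativizes, and supplies the almost uniform sampler.

It remains to choose the tables. Enumerate the probabilistic oracle machines with polynomial clocks. For the next machine, choose a level $k$ above all levels fixed so far. Take it so large that the time bound $T$ on the empty prefix at level $k$ satisfies $4k^2(T+1)\le M$ and $T+3<M/2$. Fix as flat all other undetermined levels that the machine can reach.

The $x$-part of the machine's output is now a $T$-query sampler for the table at level $k$. The $x$-part of a uniform witness has law $\pi$. By (1.4), there is an admissible table on which this sampler is either biased or succeeds with probability less than $1/2$. Fix that table and pass to the next machine. Levels that are never fixed are flat. □

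## 4 Absolutely continuous targets

### 4.1 Proof of Theorem 1.4(a)

Rejection sampling from $\gamma$, with acceptance probability $e^{W-d}\ge e^{-2d}$, gives $T^*=O(e^{2d})$. For the lower bound we need local cutoff functions whose derivative bounds do not depend on the dimension. We obtain them from the regularization of Lasry and Lions [15]. Fix a smooth function $\theta:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1/2]$ and to 0 on $[1,\infty)$.

**Lemma 4.1.** *For $\ell>0$ and finite $A\subset\mathbb R^d$ there is a smooth function $\chi_A:\mathbb R^d\to[0,1]$ with the following properties.*

*(i) $\chi_A=1$ within distance $\ell/4$ of $A$, and $\chi_A=0$ beyond distance $2\ell$ from $A$.*

*(ii) The restriction of $\chi_A$ to the ball $B(x,\ell/2)$ depends only on $A\cap B(x,3\ell)$.*

*(iii) $|\nabla\chi_A|\le C/\ell$ and $\|\nabla^2\chi_A\|\le C/\ell^2$, with $C$ absolute.*

*(iv) $\chi_A$ is nondecreasing in $A$.*

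*Proof.* We may take $\theta$ nonincreasing. Define

$$f_A(y)=\min\{\ell^2,\operatorname{dist}(y,A)^2\},\qquad g_A(x)=\sup_y\{f_A(y)-2|x-y|^2\}.$$

The function $g_A(x)+2|x|^2$ is convex, being a supremum of affine functions. The function $f_A(y)-|y|^2$ is concave, and

$$g_A(x)-2|x|^2=\sup_y\{f_A(y)-|y|^2-|y-2x|^2\}.$$

This is a partial supremum of a jointly concave function, so it is concave. Hence $\nabla g_A$ exists and is 4-Lipschitz. Since $0\le f_A\le g_A\le\ell^2$, it follows that $|\nabla g_A|^2\le8\ell^2$.

For $a\in A$ we have $g_A(x)\le\sup_y\{|y-a|^2-2|x-y|^2\}=2|x-a|^2$. Only points with $|y-x|<\ell$ matter in the supremum defining $g_A(x)$, so $g_A(x)$ depends only on $A\cap B(x,2\ell)$. Also, $g_A$ is nonincreasing in $A$. Let $\chi_A$ be the convolution of $\theta(g_A/\ell^2)$ with a fixed smooth probability density supported in $B(0,\ell/4)$. All four properties follow. □

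Put $\varepsilon=\min\{1,|\lambda|\}$. We first choose a smooth, compactly supported function $\varphi\ge0$, vanishing on $(-\infty,1]$, and a number $b$, such that

$$-\tfrac12\le\varphi''\le1+\tfrac\varepsilon2,\qquad\varphi(t)\ge t^2/2+1\ \text{ for }t\in[b,b+1].\tag{4.1}$$

To construct it, take a smooth $\varphi_0$ vanishing on $(-\infty,1]$, with $0\le\varphi_0''\le1+\varepsilon/2$. Require $\varphi_0''=1+\varepsilon/2$ on $[2,b+1]$ and $\varphi_0''=0$ on $[b+2,\infty)$. For large $b$ the second condition in (4.1) holds. Then $\varphi(t)=\varphi_0(t)\theta(t/\Lambda)$ works for large $\Lambda$, because $\varphi''=O(1/\Lambda)$ on $[\Lambda/2,\Lambda]$.

Let $\ell=\sqrt d/1000$ and $a=\alpha\sqrt d$, where $\alpha>0$ will be small depending only on $\varepsilon$. Let $I$ be a maximal $\ell/4$-separated subset of the shell $\{\sqrt d/2\le|x|\le2\sqrt d\}$. For $u\in\{\pm d^{-1/2}\}^d$ and $A\subseteq I$ define

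$$W_{u,A}(x)=a^2\varphi(\langle u,x\rangle/a)\,\chi_A(x),\qquad H_u=\{\langle u,x\rangle\ge a,\ |x|\le3\sqrt d\}.$$

A volume comparison shows that a ball of radius $3\ell$ contains at most $25^d$ points of $I$. So the family is $25^d$-local.

Condition (H1) holds because $W_{u,I}$ vanishes on the open set $H_u^c$. Hoeffding's inequality gives (H2) with $p=e^{-a^2/18}$.

For (H3), consider the points $x$ with $\langle u,x\rangle\in[ab,ab+1]$ whose component orthogonal to $u$ has norm in $[\sqrt d/2,3\sqrt d/2]$. For small $\alpha$ and large $d$ they lie in the shell, where $\chi_I=1$. The condition on the orthogonal component has Gaussian probability at least $1/2$. By (4.1), $Z_{u,I}\ge\frac12(2\pi)^{-1/2}e^{a^2}$, which exceeds $1/(2p)$ for large $d$.

We may assume $T+1\le1/p\le e^{d/2}$. It remains to show that $W=W_{u,A}$ belongs to $\mathcal C_d(\lambda)$ when $|A|\le(T+1)25^d$. By Lemma 4.1,

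$$\|\nabla^2W-\chi_A\,\varphi''(\langle u,x\rangle/a)\,uu^{\mathsf T}\|\le C_\varepsilon\alpha,\qquad W+4\Gamma(W)\le C_\varepsilon\alpha^2d.$$

Choose $\alpha$ so that these bounds are at most $\varepsilon/2$ and $d/18$, respectively. By (4.1), the eigenvalues of $\nabla^2V$ then lie in $[-\varepsilon,2]$. Since $W$ vanishes on $\{|x|\le\sqrt d/3\}$, we also have $\min V=V(0)=0$.

The unit ball has volume at most $(2\pi e/d)^{d/2}$, so any ball of radius $2\ell$ has Gaussian measure at most $(2\sqrt e/1000)^d$. The support of $W$ therefore has Gaussian measure at most $(T+1)e^{-2d}$. The integral in (2.2) is at most $1+e^{-d}$, and Lemma 2.4 gives (1.1). Corollary 2.3 now proves the claim with $c=\alpha^2/18$. □

### 4.2 The convex case

To locate the threshold we prove Theorem 1.4(b). The sampler follows the plan of Algorithm 3.2, with leapfrog dynamics in place of the Gibbs sweep. Lemma 4.2 is a discrete form of the contraction estimates of Mangoubi and Smith [17] and Chen and Vempala [5]. The use of volume preservation to compute a proposal density goes back to Neal [19]. Approximate sampling of strongly log-concave targets is possible with fewer queries; see [3].

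Let $U$ be a potential with $\min U=U(0)=0$ and Hessian eigenvalues in $[1/\kappa,1]$. Fix an integer $J$ and put $h=1/J$. A *run* from $(x_0,p_0)$ consists of the $J$ steps

$$v_j=p_j-\tfrac h2\nabla U(x_j),\qquad x_{j+1}=x_j+hv_j,\qquad p_{j+1}=v_j-\tfrac h2\nabla U(x_{j+1}).$$

The map $\Phi(x_0,p_0)=(x_J,-p_J)$ is a volume-preserving involution, and the run from $(x_J,-p_J)$ retraces the same positions.

**Lemma 4.2.** *Let $e_j$ be the difference between the positions of two runs, and $b$ the difference between their initial momenta. Then there is $Q\ge0$ such that*

$$|e_J|^2\le|e_0+b|^2-\tfrac12Q+\sqrt{2Q}\,|b|,\qquad|e_0|\le|b|+\sqrt{5\kappa Q},$$

$$\Big(\sum_{j<J}|e_{j+1}-e_j|^2\Big)^{1/2}\le\sqrt h\,\big(|b|+\sqrt Q\big).$$

*Proof.* Let $g_i$ be the difference between the gradients at step $i$. The Hessian bounds give $\langle g_i,e_i\rangle\ge\max\{|g_i|^2,|e_i|^2/\kappa\}$. With $c_0=1/2$ and $c_i=1$ for $i\ge1$,

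$$e_j=e_0+jhb-s_j,\qquad s_j=h^2\sum_{i<j}(j-i)c_ig_i.$$

Put $w_i=h^2(J-i)c_i$, so that $\sum_{i<J}w_i=1/2$. Define $Q=\sum w_i\langle g_i,e_i\rangle$ and $S=\sum w_i|g_i|$. Then $|s_j|\le S$ and $S^2\le Q/2$.

Expand $|e_J|^2=|e_0+b-s_J|^2$, and substitute $e_0+b=e_i+(1-ih)b+s_i$ in the $i$th cross term. This gives $|e_J|^2\le|e_0+b|^2-2Q+2S|b|+3S^2$, which implies the first inequality.

Some $i$ has $|e_i|^2\le2\kappa Q$, and $|e_0|\le|e_i|+|b|+S$. This implies the second.

For the third, note that $e_{j+1}-e_j=hb-h^2\sum_{i\le j}c_ig_i$. By the Cauchy–Schwarz inequality, $\sum_{j<J}|h^2\sum_{i\le j}c_ig_i|^2\le h\sum w_i|g_i|^2\le hQ$. Now use the triangle inequality. □

Set

$$R=100\sqrt{\kappa d},\qquad N=\lceil20\kappa\log(100R^2)\rceil,\qquad J=\lceil1000(Nd+R^2)\rceil.$$

A point $z$ and momenta $\xi=(\xi_1,\ldots,\xi_N)$ determine a path $X$ by $X_0=z$ and $(X_t,\zeta_t)=\Phi(X_{t-1},\xi_t)$. Let $\|X\|^2$ be the sum of the squared lengths of all its $NJ$ position increments. Writing $\gamma$ also for the Gaussian density, put

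$$q(z,\xi)=\gamma(X_N)\prod_{t=1}^N\gamma(\zeta_t).$$

Let $Y$ be the path determined by $0$ and the same $\xi$, and let $G=\{\xi:\|Y\|\le1,\ |Y_N|\le R\}$.

**Algorithm 4.3.** In the first phase, draw $X_N,\zeta_1,\ldots,\zeta_N$ independently from $\gamma$. Compute $(X_{t-1},\xi_t)=\Phi(X_t,\zeta_t)$ for $t=N,\ldots,1$, and put $z=X_0$. In the second phase, compute $Y$. If $|z|\le R$ and $\xi\in G$, return $z$ with probability

$$\frac{e^{-U(z)}q(0,\xi)}{2q(z,\xi)}.\tag{4.2}$$

In all other cases, fail.

**Proposition 4.4.** *Algorithm 4.3 uses $O(\kappa^2d\log^2(2\kappa d))$ queries and succeeds with probability at least $1/8$. Its output has density proportional to $e^{-U(z)}1_{\{|z|\le R\}}$.*

*Proof.* The number of queries is $O(NJ)$. With $b=0$, Lemma 4.2 shows that a run decreases the squared distance between $X$ and $Y$ by at least $Q/2$, which is at least a fraction $1/(10\kappa)$ of that squared distance. So for $|z|\le R$,

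$$|X_N-Y_N|\le\frac1{100R},\qquad\|X-Y\|\le\sqrt{2h}\,R\le0.05.\tag{4.3}$$

In one step from position $x$ to $x'$, the energy $U+|p|^2/2$ changes by

$$\Big[U(x')-U(x)-\tfrac12\langle\nabla U(x)+\nabla U(x'),x'-x\rangle\Big]+\frac{h^2}8\big(|\nabla U(x')|^2-|\nabla U(x)|^2\big).$$

The bracket is half the difference of two first-order Taylor remainders, each in $[0,\frac12|x'-x|^2]$. The second term telescopes along the path. With $\psi(x)=|x|^2/2-U(x)$, we obtain

$$-\log q(z,\xi)=C(\xi)+U(z)+\psi(X_N)+\Delta(X),$$

where $C(\xi)$ does not depend on $z$, and $|\Delta(X)|\le\frac14\|X\|^2+\frac{h^2}8\max\{|z|,|X_N|\}^2$.

Suppose that $|z|\le R$ and $\xi\in G$. Using (4.3) and $|\nabla\psi(x)|\le|x|$, we get

$$|\psi(X_N)-\psi(Y_N)|+|\Delta(X)|+|\Delta(Y)|\le0.55<\log2.$$

Hence (4.2) lies in $[1/4,1]$. By volume preservation, the first phase produces $(z,\xi)$ with density $q$. The output therefore has density $e^{-U(z)}1_{\{|z|\le R\}}\cdot\frac12\int_Gq(0,\xi)\,d\xi$.

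To bound the success probability, compare each run of the first phase with the run resting at $(0,0)$. Let $M_t$ be the second moment of the position after $t$ runs, so that $M_0=d$. Each initial momentum is Gaussian and independent of the current position. Lemma 4.2 and the inequality $\sqrt{2Q}\,|b|\le Q/4+2|b|^2$ give

$$M_{t+1}\le M_t+3d-\tfrac14EQ_t,\qquad M_t\le2d+10\kappa\,EQ_t.$$

It follows that $M_{t+1}\le(1-\frac1{40\kappa})M_t+4d$, and so $M_t\le160\kappa d$. Summing the first inequality gives $\sum_{t<N}EQ_t\le16Nd$, whence $E\|X\|^2\le34hNd\le0.034$.

By Markov's inequality, with probability at least $1/2$ we have $|z|\le R$, $|X_N|\le R/2$ and $\|X\|\le1/2$. Then $\xi\in G$ by (4.3), and $z$ is returned with probability at least $1/4$. □

*Proof of Theorem 1.4(b).* Let $W\in\mathcal C_d(\lambda)$ with $\lambda\ge0$. After a dilation, it suffices to sample from the density proportional to $\rho(x)=e^{-V(x/2)}$. Put $D=\{|x|^2\le50d\}$ and $\eta=e^{-d/16}$, and let $g$ be the centered Gaussian density with variance 8 in each coordinate.

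Since $V(x)\le|x|^2$, we have $\rho\ge\eta$ on the unit cube $D_0=[-\frac12,\frac12]^d\subset D$. Since $\rho(x)\le e^{d-|x|^2/8}$, we have $\rho\le\eta g$ outside $D$. In particular, $D$ carries at least half the mass of $\rho$.

Apply Proposition 4.4 to $U(x)=V(x/2)+|x|^2/(50d)$, for which $1/\kappa=\lambda/4+1/(25d)$. Keep its output $z$ with probability $1_D(z)\exp(|z|^2/(50d)-1)$. The result has density $c\rho1_D$ for some constant $c$. Since $e^{-U}\le\rho$, its total mass is at least $1/(16e)$.

To add the part outside $D$, toss a fair coin after obtaining $z$. On heads, return $z$. On tails, continue with probability $1_{D_0}(z)\eta/\rho(z)$. The overall probability of continuing is $c\eta/2$. Then draw $z'$ from $g$, and return it with probability $1_{D^c}(z')\rho(z')/(\eta g(z'))$.

The output now has density $c\rho/2$ on all of $\mathbb R^d$. A bounded number of repetitions raises the success probability to $1/2$. Since $\kappa\le\min\{4/\lambda,25d\}$, the query bounds follow. □
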